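\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfu}{\mathbf{u}}

\title{A Short Proof of the Performance Bounds for\\
Policy-Guided Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy-guided model predictive control builds its terminal ingredients
around a rollout of a given policy. Msaad and McAllister bounded its
closed-loop cost by the cost of that policy plus an explicit error
term. Their bounds assume continuous dynamics, a continuous nonnegative
stage cost, closed state and compact input constraints, and a
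constraint-satisfying policy with a finite, Lipschitz value function.
This note gives a shorter proof with the same assumptions and
constants. Following an idea from the analysis of rollout algorithms,
each plan is completed to an infinite trajectory, and consecutive
trajectories are compared. This one comparison yields both feasibility
and performance, without a cost decrease inequality for the optimal
cost. An example with horizon one shows that the asymptotic bounds can
be attained.
\end{abstract}

\section{Introduction}
Performance guarantees in model predictive control (MPC) usually rest
on terminal ingredients, which account for what happens after the
prediction horizon \cite{rawlings}. In economic MPC, these ingredients
are commonly tied to a steady state. Angeli \textit{et al.}
\cite{angeli} bound the average cost under a terminal equality
constraint, and Amrit \textit{et al.} \cite{amrit} allow a terminal
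region with a terminal cost. Fagiano and Teel \cite{fagiano} let the
optimizer choose the terminal steady state.

Msaad and McAllister \cite{source} replace the steady state by a moving
point generated by a known policy. They call the scheme policy-guided
MPC (PG-MPC), and their main theorem compares its cost with that of the
policy. The proof first shows that a set of extended states is
positively invariant. It then shifts the optimal cost by the value of
the policy at the moving point, and derives a decrease inequality from
a warm-start identity and the Bellman equation. This inequality is
summed, and the initial shifted cost is estimated separately. In
\cite{sequel}, the same authors follow these steps for more general
terminal ingredients and for stage costs of either sign.

The rollout literature offers another way to keep track of costs.
Bertsekas \textit{et al.} \cite{btw} and Bertsekas
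\cite[Prop.~2.1 and Sec.~3]{bertsekas} complete the decisions made so
far with a base heuristic, and show that the completed trajectories are
feasible and have nonincreasing cost. Li \textit{et al.} \cite{li}
obtain feasibility and cost improvement together for infinite-horizon
rollout, and Bergman \textit{et al.} \cite{bergman} improve a stored
trajectory over a sliding window. These results do not apply directly
to PG-MPC, which never evaluates the cost of the completion and may
increase it. We show that the completion idea, which we take from
\cite{btw,bertsekas}, nevertheless gives a short proof.

The contribution of this note is threefold. First, we prove the
performance bounds of \cite{source}, under the original
Assumptions~\ref{as:reg} and~\ref{as:pol} below, from a single
comparison of two trajectories. Second, we show that the same
comparison gives the transient bound of \cite{sequel} under the
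hypotheses used there. Third, we give an example with horizon one in
which the asymptotic bounds hold with equality. Apart from elementary
analysis, the proofs use no outside result.

\section{Policy-Guided Model Predictive Control}
This section restates the setting of \cite{source}.

\subsection{Problem Formulation}
Let $\bbX\subseteq\bbR^n$ and $\bbU\subseteq\bbR^m$ be the admissible
states and inputs. The dynamics are $x^+=f(x,u)$ with
$f:\bbX\times\bbU\to\bbR^n$, the stage cost is
$\ell:\bbX\times\bbU\to\bbR_{\ge0}$, and the discount factor is
$\gamma\in(0,1]$. We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}[Regularity]\label{as:reg}
The set $\bbX$ is closed, the set $\bbU$ is compact, and both $f$ and
$\ell$ are continuous.
\end{assumption}

\subsection{Available policy}
A feedback law $\pi$ is given. Starting from $x$, it reaches the state
$\phi_\pi(k;x)$ at time $k$, where it incurs the stage cost
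$\ell_\pi(k,x)$. Its value function is
\begin{equation*}
J_\pi(x):=\sum_{k=0}^\infty\gamma^k\ell_\pi(k,x).
\end{equation*}

\begin{assumption}[Guiding policy]\label{as:pol}
For every $x\in\bbX$, we have $\pi(x)\in\bbU$, $f(x,\pi(x))\in\bbX$,
and $J_\pi(x)<\infty$. Moreover, $J_\pi$ is Lipschitz on $\bbX$ with
constant $L>0$.
\end{assumption}

\subsection{Policy-Guided MPC Framework}\label{sec:framework}
Fix a horizon $N\ge1$, a radius $\tau\ge0$, and a weight $\rho>0$. For
a center $x_f\in\bbX$, set
\begin{align*}
V_f(y,x_f)&:=\rho|y-x_f|,\\
\bbX_f(x_f)&:=\{y\in\bbX : |y-x_f|\le\tau\},
\end{align*}
and let $d:=\max\{0,(L-\rho)\tau\}$.

At time $t$, the controller holds a state $x(t)$ and a center $x_f(t)$.
A \emph{plan} $\bfu=(u(0),\dots,u(N-1))\in\bbU^N$ generates predicted
states $\hat x(0)=x(t)$ and $\hat x(k+1)=f(\hat x(k),u(k))$. The plan
is \emph{feasible} if these states lie in $\bbX$ and
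$\hat x(N)\in\bbX_f(x_f(t))$. Among feasible plans, PG-MPC minimizes
\begin{equation}\label{eq:mpc}
\sum_{k=0}^{N-1}\gamma^k\ell(\hat x(k),u(k))
+\gamma^NV_f(\hat x(N),x_f(t)).
\end{equation}
Under Assumption~\ref{as:reg}, a minimizer exists whenever a feasible
plan does. Indeed, start from the compact set $\bbU^N$ and impose the
constraints on $\hat x(1),\dots,\hat x(N)$ in turn. Each is a closed
condition on a continuous function, so the feasible plans form a
compact set, on which \eqref{eq:mpc} is continuous.

Let $\bfu_t$ be any minimizer, and let $y(t)$ be its terminal state.
The first input of $\bfu_t$ is applied to the system. This produces
$x(t+1)$ and a stage cost that we denote by $\ell_\kappa(t,x)$, where
$x=x(0)$. The center is initialized and updated by
\begin{equation}\label{eq:center}
\begin{aligned}
x_f(0)&=\phi_\pi(N;x),\\
x_f(t+1)&=f\big(y(t),\pi(y(t))\big).
\end{aligned}
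\end{equation}

\section{Closed-loop guarantees}
Fix the initial state $x\in\bbX$. A \emph{trajectory} is an infinite
sequence $p=(\xi_k,v_k)_{k\ge0}$ in $\bbX\times\bbU$ with $\xi_0=x$ and
$\xi_{k+1}=f(\xi_k,v_k)$. Its cost is
\begin{equation*}
C(p):=\sum_{k=0}^\infty\gamma^k\ell(\xi_k,v_k).
\end{equation*}

\begin{definition}[Completed trajectories]
Let $p_0$ be the trajectory of $\pi$. Once $\bfu_t$ has been computed,
let $p_{t+1}$ use the closed-loop inputs before time $t$, the plan
$\bfu_t$ at times $t,\dots,t+N-1$, and $\pi$ from then on.
\end{definition}

By Assumption~\ref{as:pol} and the feasibility of the plans, these are
trajectories of finite cost. They have the following property:
\begin{itemize}
\item[$(*)$] $p_t$ agrees with the closed loop for its first $t$ steps,
is at $x_f(t)$ at time $t+N$, and follows $\pi$ from there.
\end{itemize}
For $t=0$, this is the first line of \eqref{eq:center}. For $t\ge1$, it
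is the second line, because the controller applies the first input of
$\bfu_{t-1}$, and $p_t$ follows $\pi$ from the state $y(t-1)$ at time
$t+N-1$.

\subsection{Cost comparison inequality}

\begin{lemma}[Cost comparison]\label{lem:compare}
Under Assumptions~\ref{as:reg} and~\ref{as:pol}, the plan $\bfu_t$
exists for every $t\ge0$, and
\begin{equation*}
C(p_{t+1})\le C(p_t)+\gamma^{t+N}d.
\end{equation*}
\end{lemma}

\begin{proof}
Suppose by induction that $p_t$ is defined. By $(*)$, its inputs at
times $t,\dots,t+N-1$ steer $x(t)$ exactly to $x_f(t)$. They therefore
form a feasible plan with zero terminal cost, so $\bfu_t$ and $p_{t+1}$
exist.

Let $e:=|y(t)-x_f(t)|\le\tau$, and compare $p_{t+1}$ with $p_t$. Before
time $t$, they agree. Over the next $N$ steps, $p_{t+1}$ costs at least
$\gamma^{t+N}\rho e$ less, because $\bfu_t$ minimizes \eqref{eq:mpc}
although it pays the terminal cost $\rho e$. Afterwards both follow
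$\pi$, from $y(t)$ and $x_f(t)$ respectively. Hence
\begin{align*}
&C(p_{t+1})-C(p_t)\\
&\quad\le\gamma^{t+N}\big({-\rho e}+J_\pi(y(t))-J_\pi(x_f(t))\big)\\
&\quad\le\gamma^{t+N}(L-\rho)e\;\le\;\gamma^{t+N}d.\qedhere
\end{align*}
\end{proof}

\subsection{Nominal performance bounds}
The next three statements are Theorem~1, Theorem~2, and Corollary~1 of
\cite{source}.

\begin{theorem}[Transient bound]\label{thm:transient}
Under Assumptions~\ref{as:reg} and~\ref{as:pol}, for all $x\in\bbX$ and
$T\ge1$,
\begin{equation}\label{eq:transient}
\sum_{k=0}^{T-1}\gamma^k\ell_\kappa(k,x)
\le J_\pi(x)+\gamma^N\sum_{k=0}^{T-1}\gamma^kd.
\end{equation}
\end{theorem}

\begin{proof}
By $(*)$, the left side consists of the first $T$ terms of the
nonnegative series $C(p_T)$. By Lemma~\ref{lem:compare} and
$C(p_0)=J_\pi(x)$, the right side is at least $C(p_T)$.
\end{proof}

\begin{theorem}[Asymptotic bounds]\label{thm:asymptotic}
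Let Assumptions~\ref{as:reg} and~\ref{as:pol} hold, let $x\in\bbX$, and
write
\begin{equation*}
\Delta_T:=\sum_{k=0}^{T-1}\gamma^k
\big(\ell_\kappa(k,x)-\ell_\pi(k,x)\big).
\end{equation*}
Then
\begin{align}
\limsup_{T\to\infty}\Delta_T&\le\frac{\gamma^Nd}{1-\gamma}
&&\text{if }\gamma<1,\label{eq:discounted}\\
\limsup_{T\to\infty}\frac{\Delta_T}{T}&\le d
&&\text{if }\gamma=1.\label{eq:average}
\end{align}
\end{theorem}

\begin{proof}
Subtracting the first $T$ terms of $J_\pi(x)$ from
\eqref{eq:transient} gives
\begin{equation}\label{eq:tail}
\Delta_T\le\sum_{k=T}^\infty\gamma^k\ell_\pi(k,x)
+\gamma^N\sum_{k=0}^{T-1}\gamma^kd.
\end{equation}
The first term on the right tends to zero because $J_\pi(x)<\infty$.
The second is at most $\gamma^Nd/(1-\gamma)$ if $\gamma<1$, and equals
$Td$ if $\gamma=1$.
\end{proof}

\begin{corollary}[The case $d=0$]
Under Assumptions~\ref{as:reg} and~\ref{as:pol} with $\gamma=1$ and
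$d=0$, we have $\limsup_{T\to\infty}\Delta_T\le0$ for all $x\in\bbX$.
\end{corollary}

\begin{proof}
Let $T\to\infty$ in \eqref{eq:tail}.
\end{proof}

This completes the proof of the bounds of \cite{source}. Two
ingredients are shared with the original argument: the competing plan
in Lemma~\ref{lem:compare} is the usual warm start, and the Lipschitz
estimate is the same. The saving comes from measuring all costs from
time zero to infinity. Moving the horizon forward and appending a step
of $\pi$ then changes neither the trajectory nor its cost. As a result,
the shifted cost, the warm-start identity, and its combination with the
Bellman equation are no longer needed. The invariance lemma and the
separate estimate at time zero also disappear, since $(*)$ supplies the
competing plan at every time, including $t=0$.

\subsection{General terminal ingredients}
The comparison uses neither the sign of $\ell$ nor the particular form
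of the terminal ingredients. Let $V_N^0(t)$ denote the minimum of
\eqref{eq:mpc} at time $t$. The case $d=0$ of the following statement
contains Theorem~1 of \cite{sequel}.

\begin{corollary}[General transient bound]
Let Assumption~\ref{as:reg} hold, with $\ell$ allowed to take either
sign. For every $c\in\bbX$, suppose that $\pi(c)\in\bbU$, that
$f(c,\pi(c))\in\bbX$, and that the series $J_\pi(c)$ converges. Let
$\bbX_f(c)$ be any compact subset of $\bbX$ containing $c$, and let
$V_f:\bbX\times\bbX\to\bbR$ be any continuous function with
$V_f(c,c)=0$. Suppose that a constant $d\ge0$ satisfies
\begin{equation}\label{eq:general}
J_\pi(y)-J_\pi(c)\le V_f(y,c)+d
\end{equation}
for all $c\in\bbX$ and $y\in\bbX_f(c)$. Then PG-MPC is well defined
from every $x\in\bbX$, and for all $T\ge1$,
\begin{multline*}
\sum_{k=0}^{T-1}\gamma^k\ell_\kappa(k,x)
+\gamma^T\big(V_N^0(T)+\gamma^NJ_\pi(x_f(T))\big)\\
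\le J_\pi(x)+\gamma^N\sum_{k=0}^{T-1}\gamma^kd.
\end{multline*}
\end{corollary}

\begin{proof}
Each series $C(p_t)$ converges because $p_t$ eventually follows $\pi$.
The proof of Lemma~\ref{lem:compare} applies with $V_f(y(t),x_f(t))$ in
place of $\rho e$ and \eqref{eq:general} in place of the Lipschitz
estimate. Thus the right side is at least $C(p_T)$.

Now split $C(p_T)$ at times $T$ and $T+N$. By $(*)$, the first part is
the closed-loop cost and the last is $\gamma^{T+N}J_\pi(x_f(T))$. The
middle part comes from a feasible plan with zero terminal cost, so it
is at least $\gamma^TV_N^0(T)$.
\end{proof}

\section{Analytical Example}
In this example every comparison in Lemma~\ref{lem:compare} is an
equality. Let $N=1$, $\tau>0$, and $0<\rho<L$, so that
$d=(L-\rho)\tau$. Take $\bbX=\bbU=[0,\tau]$, the policy $\pi\equiv0$,
and
\begin{equation*}
f(x,u)=u,\qquad \ell(x,u)=\max\{0,\,Lx-\gamma\rho u\}.
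\end{equation*}
The policy moves to the origin and stays there at no further cost.
Hence $J_\pi(x)=Lx$, both assumptions hold, and the center is always
$0$.

At the state $\tau$, every $u\in\bbU$ is feasible and gives the
objective value $L\tau-\gamma\rho u+\gamma\rho u=L\tau$. The controller
may therefore choose $u=\tau$ at every step when started from $x=\tau$.
It then pays $(L-\gamma\rho)\tau$ per step, and
\begin{equation*}
C(p_t)=\sum_{k=0}^{t-1}\gamma^k(L-\gamma\rho)\tau+\gamma^tL\tau,
\end{equation*}
so that $C(p_{t+1})-C(p_t)=\gamma^{t+1}d$. For $\gamma<1$, we obtain
\begin{equation*}
\lim_{T\to\infty}\Delta_T
=\frac{(L-\gamma\rho)\tau}{1-\gamma}-L\tau=\frac{\gamma d}{1-\gamma}.
\end{equation*}
For $\gamma=1$, we obtain $\Delta_T/T=d-L\tau/T\to d$. Both
\eqref{eq:discounted} and \eqref{eq:average} are thus attained for
$N=1$.

The tie among minimizers is not essential. If $\rho$ is replaced by
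$\rho'\in(\rho,L)$ in the stage cost only, then $u=\tau$ is the unique
minimizer at the state $\tau$. The same limits hold with
$(L-\rho')\tau$ in place of $d$, and they approach the bounds as
$\rho'\downarrow\rho$.

\section{Conclusion}
PG-MPC can be viewed as repeatedly revising one infinite trajectory,
starting from that of the guiding policy. Under
Assumptions~\ref{as:reg} and~\ref{as:pol}, the revision at time $t$
raises its cost by at most $\gamma^{t+N}d$, and the performance bounds
of Msaad and McAllister follow by addition. The argument concerns
performance only, and does not address the stability theorem of
\cite{sequel}.

\end{document}
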